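# A Short Convergence Analysis of the Inexact Stochastic Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Bao, Sun and Yuan (2025) proved nonasymptotic last-iterate bounds for the inexact stochastic proximal point algorithm (isPPA) under a local Lipschitz condition and quadratic growth. We give a short, self-contained proof of these bounds with the same constants. The proof tracks only the excess of the mean squared error over a fixed level. Noise stops contributing to this excess once the stepsize is small, so one telescoping sum covers all stepsizes $\alpha_0k^{-\beta}$ with $\alpha_0>0$ and $\beta\in[0,1]$. The argument also makes precise the restriction to the event that the iterates stay bounded, and an example shows that this restriction cannot be dropped.

## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\mathbb E_{s\sim P}[f(x;s)],\tag{ComOpt}$$

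where each sampled objective $f(\cdot;s)+r$ is convex, but possibly nonsmooth and not strongly convex. At each iteration, isPPA draws a minibatch and takes an approximate proximal step on the minibatch objective.

### 1.1 Motivation and Related Works

The main result of Zhu et al. (2025) is their Theorem 2.4, together with its constant-stepsize version, Theorem 2.3. These theorems bound the expected squared distance from the last iterate to the solution set. Patrascu (2021) had obtained rates of the same order for exact steps and $r=0$ under weak linear regularity. More recent work treats Hadamard spaces (Pischke & Powell, 2026) and function values (Schaipp et al., 2026; Vaidyan et al., 2026). We know of no other proof of the explicit bounds of Zhu et al.

Their proof has two parts. The first adapts Lemma 4.2 of Davis & Drusvyatskiy (2019) to obtain a scalar recursion. The second, which is much longer, solves the recursion in the manner of Moulines & Bach (2011). It uses separate lemmas for $\beta=0$, $0<\beta<1$ and $\beta=1$, and a fourth lemma of auxiliary inequalities.

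Jiang et al. (2024) give a short inductive treatment of such recursions. Their explicit bound for polynomial stepsizes (Lemma 2.4) requires a large enough index shift or initial stepsize, so it does not cover all $\alpha_0>0$.

### 1.2 Contributions

- We prove one bound for all $\beta\in[0,1]$ (Theorem 2.1). The bounds of Zhu et al. follow by three substitutions (Theorem 2.2). Appendix A contains the entire proof, which uses only textbook facts.
- We prove the bounds on the event that the iterates remain in a given set, even when that event has probability less than one. Proposition 3.2 shows that almost sure boundedness alone gives no polynomial rate in expectation.
- We require only the sampling error to be Lipschitz. For the Fréchet mean problem, this makes the bound tight in the variance and the minibatch size as well as in $k$.

### 1.3 Notations and Basic Assumptions

Let $\mathcal X^*$ be the solution set and $\phi^*$ the optimal value. Write $\|\cdot\|$ for the Euclidean norm, $D(x)\triangleq\operatorname{dist}(x,\mathcal X^*)$, $t_+\triangleq\max\{t,0\}$, and

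$$\varsigma_p(t)\triangleq\int_1^t v^{p-1}\,dv\qquad(p\in\mathbb R,\ t>0).$$

**Algorithm 1 (isPPA).** Fix $x_1$. At step $k$, draw $S_k^1,\dots,S_k^m$ independently from $P$ and independently of the past. Put $\bar f_k\triangleq\frac1m\sum_i f(\cdot;S_k^i)$ and $\bar\varphi_k\triangleq\bar f_k+r$. Choose $x_{k+1}$ such that

$$\|x_{k+1}-\tilde x_{k+1}\|\le\epsilon_k,\qquad \tilde x_{k+1}\triangleq\operatorname{prox}_{\alpha_k\bar\varphi_k}(x_k)=\arg\min_x\Big\{\bar\varphi_k(x)+\frac{\|x-x_k\|^2}{2\alpha_k}\Big\}.\tag{1.1}$$

This is criterion (SCA), the weakest of the three stopping criteria of Zhu et al. We take $f$ to be jointly measurable and the iterates to be adapted.

The *sampling error* $h_k\triangleq F-\bar f_k$ has mean zero at each fixed point. Fix a deterministic Borel set $U\subset\mathbb R^d$, and let $\Omega_U$ be the event that $x_k,\tilde x_{k+1}\in U$ for all $k\ge1$.

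**Assumption 1.** *$F$ is real-valued and continuous, $r$ is proper and closed, and $\mathcal X^*\ne\emptyset$. For almost every $s$, $f(\cdot;s)$ is proper, closed and finite on $\operatorname{dom}r$, and $f(\cdot;s)+r$ is convex.*

Thus $\phi$ is closed and convex, and the projection $\operatorname{proj}$ onto $\mathcal X^*$ is well defined.

**Assumption 2.** *Almost surely, $h_k$ is finite and $K_k$-Lipschitz on $U$, where $K_k$ is a measurable function of the $k$th minibatch and $\mathbb E[K_k^2]\le G^2$.*

**Assumption 3.** *For some $c_1>0$, we have $\phi(x)\ge\phi^*+c_1D(x)^2$ on $U$.*

**Assumption 4.** *Either (a) $\mathbb P(\Omega_U)=1$, or (b) $\operatorname{proj}(U)\subset U$.*

**Remark 1.1.** The hypotheses of Zhu et al. contain Assumptions 1 and 3. They also require that, on each bounded open $U\subset\operatorname{dom}r$, the function $f(\cdot;s)$ be $L(s)$-Lipschitz with $0<\mathbb E[L^2]\le L_F(U)^2$. We may then take $K_k=L_F(U)+\bar L$, where $\bar L$ is the minibatch average of $L$. With $\eta\triangleq(\mathbb EL)^2/\mathbb E[L^2]$, independence gives $\mathbb E[\bar L^2]=\frac{1+(m-1)\eta}{m}\mathbb E[L^2]$. By Minkowski's inequality, Assumption 2 holds with their constant

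$$G^2=\rho_{f,m,U}L_F(U)^2,\qquad\rho_{f,m,U}\triangleq\Big(1+\sqrt{\tfrac{1+(m-1)\eta}{m}}\Big)^2.\tag{1.2}$$

**Remark 1.2.** Zhu et al. state their bounds on the event $\sup_k\|x_k\|<\infty$. Their proof takes expectations with a fixed $U$ containing all iterates, which is case (a).

Case (b) assumes nothing about the trajectory. Let $B$ be an open ball centered at a minimizer, so that $\operatorname{proj}(B)\subset B\cap\operatorname{dom}r$. If $\operatorname{dom}r=\mathbb R^d$, we can take $U=B$, and the events $\Omega_B$ increase to $\{\sup_k\|x_k\|<\infty\}$ as $B$ grows. For a smaller domain with nonempty interior, we can take $U=B\cap\operatorname{dom}r$ with the constant (1.2) of its interior. The Lipschitz bound on $h_k=\phi-\bar\varphi_k$ extends to $U$ because closed convex functions are continuous along segments in their domain.

## 2 Analysis of the Inexact Stochastic Proximal Point Algorithm

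In this section, $\alpha_k=\alpha_0k^{-\beta}$ and $\epsilon_k\le\gamma\alpha_k^{3/2}$, where $\alpha_0>0$, $\beta\in[0,1]$ and $\gamma\ge0$. Fix $\theta\in(0,2)$, the parameter that Zhu et al. call $s$, and set

$$C\triangleq G^2+\frac{(1+2c_1\alpha_0)(1+\theta c_1\alpha_0)}{(2-\theta)c_1}\gamma^2,\qquad a\triangleq\theta c_1\alpha_0,\qquad b\triangleq C\alpha_0^2 .$$

Under (1.2), $C$ equals their $\tilde C_{f,m,U,c_1,\gamma}(\alpha_0)$. Let

$$\delta_1\triangleq D(x_1)^2,\qquad\Delta_k\triangleq\mathbb E\big[\mathbf 1_{\Omega_U}D(x_k)^2\big].$$

In case (a), $\Delta_k$ is simply $\mathbb E[\operatorname{dist}(x_k,\mathcal X^*)^2]$.

### 2.1 Convergence Rate in the Squared Distance to the Solution Set

**Theorem 2.1.** *Suppose that Assumptions 1–4 hold. Let $0\le q\le\ln(1+a)$ and $w(t)\triangleq\exp(q\,\varsigma_{1-\beta}(t))$. For every $k\ge2$ and every real $T\ge1$,*

$$\Delta_k\le\frac{w(2)}{1+a}\cdot\frac{\delta_1}{w(k)}+\frac ba\Big(\frac2T\Big)^{\beta}+4^\beta b\int_1^{\min\{k,T\}}\frac{w(t)}{w(k)}\,t^{-2\beta}\,dt.\tag{2.1}$$

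The choices $T=1$, $T=k/2$ and $T\to\infty$ give the three parts of the next theorem. These are inequalities (2.8), (2.9) and (2.10) of Zhu et al., written in terms of $a$ and $b$.

**Theorem 2.2** (Zhu et al., 2025, Theorems 2.3 and 2.4). *Suppose that Assumptions 1–4 hold, and let $k\ge2$.*

*(i) If $\beta=0$, then $\Delta_k\le(1+a)^{-(k-1)}\delta_1+b/a$.*

*(ii) If $\beta\in(0,1)$, then, with $q=a/(1+a)$,*

$$\Delta_k\le e^{-q\,\varsigma_{1-\beta}(k)}\delta_1+\frac{4^\beta b}{1-e^{-q}}\cdot\frac1{k^\beta}+4^\beta b\,e^{-qk^{1-\beta}/2}\,\varsigma_{1-2\beta}\Big(\frac k2\Big).$$

*(iii) If $\beta=1$, then, with $q=2a/(2+a)$,*

$$\Delta_k\le\begin{cases}\Big[\dfrac{4\delta_1}{1+a}+\dfrac{4b(2+a)}{2-a}\Big]\dfrac1{k^q}&\text{if }a<2,\\[2ex]\dfrac{4\delta_1}{3k}+\dfrac{4b\ln k}{k}&\text{if }a=2,\\[2ex]\dfrac{4\delta_1}{1+a}\cdot\dfrac1{k^q}+\dfrac{4b(2+a)}{a-2}\cdot\dfrac1k&\text{if }a>2.\end{cases}$$

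*The bounds also hold at $k=1$, except for (iii) with $a>3$.*

The original statement includes the excepted case, but it is false there. For $f=0$, $r(x)=x^2$, $x_1=1$ and $\gamma=0$, we have $\Delta_1=1>4/(1+a)$, while $b$ can be arbitrarily small.

The first and third terms in (ii) decay faster than any power of $k$. Hence $\Delta_k=\mathcal O(k^{-\beta})$ for $\beta\in(0,1)$, and by (iii) the same holds for $\beta=1$ when $a>2$.

**Relationship with prior work.** Both proofs pass through the recursion

$$(1+aj^{-\beta})\,u_{j+1}\le u_j+b\,j^{-2\beta}\qquad(j\ge1).\tag{2.2}$$

Our derivation of (2.2) keeps the central step of Davis & Drusvyatskiy (2019), which moves the sampled loss from the new iterate back to the old one. It handles inexactness as Zhu et al. do. We carry out the first step pathwise and on the single function $h_k$, which lets us restrict to $\Omega_U$. Pathwise inequalities with a centered function-value error appear in Chadha et al. (2022) for smooth objectives. Assuming regularity of $h_k$ alone resembles the similarity conditions in Richtárik et al. (2024).

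The main saving is in solving (2.2). The recursion bounds $u_{j+1}$ by a weighted average of $u_j$ and $(b/a)j^{-\beta}$. Once the latter falls below a level $\ell$, the excess $(u_j-\ell)_+$ contracts with no noise term. Comparison with a constant level also underlies Lemma 2.5 of Jiang et al. (2024), and $T$ plays the role of the splitting index of Moulines & Bach (2011). Subtracting the level from the first step onward leaves no products to expand and no tail sum to estimate. One lemma, with no case distinction on $\alpha_0$ or $\beta$, then replaces Lemmas C.1–C.4 of Zhu et al.

### 2.2 Convergence Rate in the KKT Residual

**Corollary 2.3.** *Under Assumption 1, $\mathbb E\big[\mathbf 1_{\Omega_U}\|x_k-\operatorname{prox}_\phi(x_k)\|\big]\le\sqrt{\Delta_k}$.*

Together with Theorem 2.2, this gives the Karush–Kuhn–Tucker (KKT) residual rates in Corollary 2.7 of Zhu et al.

## 3 Lower Bounds on the Convergence Rate

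The results of Section 2 do not depend on this section. We first revisit the example in Proposition 3.1 of Zhu et al.

**Proposition 3.1.** *Let $f(x;s)=\|x-p_s\|^2$ with $s$ uniform on $\{1,\dots,n\}$, and let $r(x)=\frac\lambda2\|x\|^2$ with $\lambda\ge0$. Put $\kappa=2+\lambda$ and $\sigma^2=\mathbb E\|p_s-\mathbb Ep_s\|^2$. Then Assumptions 1–4 hold with $U=\mathbb R^d$, $c_1=\kappa/2$ and $G^2=4\sigma^2/m$. Exact steps with $\alpha_k=\alpha_0k^{-\beta}$, $\beta\in[0,1]$, satisfy*

$$\Delta_{k+1}\ge\frac{G^2\alpha_0^2}{(1+\kappa\alpha_0)^2}\,k^{-\beta}\qquad(k\ge1).$$

For this problem, the upper and lower bounds therefore both have leading order $\sigma^2/(mk^\beta)$ when $\beta<1$, or when $\beta=1$ and $a>2$.

The next example shows that the indicator in $\Delta_k$ cannot be removed. Nor can it be replaced by conditioning on $\{\sup_k\|x_k\|<\infty\}$.

**Proposition 3.2.** *There is a one-dimensional problem satisfying Assumptions 1–4 of Zhu et al., with $\mathcal X^*=\{0\}$, that has the following property. For exact steps with $m=1$, $x_1=0$ and $\alpha_k=k^{-\beta}$, $\beta\in(\frac12,1]$, the iterates are almost surely bounded, but $\mathbb E[x_k^2]\ge c/\ln k$ for some $c>0$ and all $k\ge2$.*

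## 4 Conclusion

The last-iterate bounds for isPPA follow from one pathwise inequality and one telescoping sum. Constant, polynomial and harmonic stepsizes differ only in the level subtracted from the error and the rate of the weight. Under a merely local Lipschitz condition, the expectation must in general be restricted to trajectories that stay in a fixed set.

## References

- K. Chadha, G. Cheng and J. C. Duchi. Accelerated, optimal, and parallel: Some results on model-based stochastic optimization. *ICML*, 2022. arXiv:2101.02696.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29(1), 2019.
- L. Jiang, X. Li, A. Milzarek and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.
- E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
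- A. Patrascu. New nonasymptotic convergence rates of stochastic proximal point algorithm for stochastic convex optimization. *Optimization*, 2021. arXiv:1901.08663.
- N. Pischke and T. Powell. Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces. arXiv:2605.06129, 2026.
- P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
- F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: A theoretical perspective. *ICML*, 2026. arXiv:2602.09842.
- K. K. T. Vaidyan, M. P. Friedlander and A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.
- S. Zhu, C. Bao, D. Sun and Y. Yuan. A tight convergence analysis of inexact stochastic proximal point algorithm for stochastic composite optimization problems. *ICLR*, 2025.

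## A Proofs for the Results in Section 2

Let $\chi_k$ be the indicator that $x_1,\dots,x_k$ and $\tilde x_2,\dots,\tilde x_k$ all lie in $U$. We use two lemmas, both proved in Appendix A.3.

**Lemma A.1.** *Under Assumptions 1–4, $u_k\triangleq\mathbb E[\chi_kD(x_k)^2]$ satisfies (2.2).*

**Lemma A.2.** *Let $\{u_j\}$ be a nonnegative sequence satisfying (2.2) and $u_1\le\delta_1$. For $q$, $k$ and $T$ as in Theorem 2.1, $u_k$ is at most the right side of (2.1).*

### A.1 Proof of Theorem 2.1

Since $\mathbf 1_{\Omega_U}\le\chi_k$, we have $\Delta_k\le u_k$. Apply the two lemmas. ∎

### A.2 Proof of Theorem 2.2

Jensen's inequality gives $\ln(1+a)=\int_0^a\frac{dt}{1+t}\ge\frac{2a}{2+a}\ge\frac a{1+a}$, so each $q$ below is admissible. Also $w(2)\le e^q\le1+a$.

**(i)** Take $q=\ln(1+a)$ and $T=1$. Then $w(k)=(1+a)^{k-1}$ and the integral vanishes.

**(ii)** Take $q=a/(1+a)$ and $T=k/2$. The middle term of (2.1) is $4^\beta b/(ak^\beta)$, and $a\ge q\ge1-e^{-q}$. For $t\le k/2$,

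$$\frac{w(t)}{w(k)}\le\exp\Big(-q\int_{k/2}^kv^{-\beta}\,dv\Big)\le e^{-qk^{1-\beta}/2}.$$

The remaining integral is $\int_1^{k/2}t^{-2\beta}dt=\varsigma_{1-2\beta}(k/2)$.

**(iii)** Take $q=2a/(2+a)$ and let $T\to\infty$. Now $w(t)=t^q$ and $w(2)\le4$, so

$$\Delta_k\le\Big[\frac{4\delta_1}{1+a}+4b\,\varsigma_{q-1}(k)\Big]k^{-q}.$$

Here $q-1=\frac{a-2}{a+2}$. The integral $\varsigma_{q-1}(k)$ is at most $\frac1{1-q}$ if $a<2$, equals $\ln k$ if $a=2$, and is at most $\frac{k^{q-1}}{q-1}$ if $a>2$.

At $k=1$ we have $\Delta_1\le\delta_1$. This gives (i), and (iii) for $a\le3$. It also gives (ii), because $\varsigma_{1-2\beta}(\frac12)\ge-\int_{1/2}^1t^{-2}dt=-1$ and $1/(1-e^{-q})\ge1$. ∎

### A.3 Proof of Auxiliary Lemmas

**Proof of Lemma A.1.** Write $x=x_k$, $y=\tilde x_{k+1}$ and $z=\operatorname{proj}(x)$, and drop the index $k$ from $\alpha,\epsilon,\bar\varphi,h,K$. Since $(x-y)/\alpha\in\partial\bar\varphi(y)$,

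$$2\alpha[\bar\varphi(y)-\bar\varphi(z)]\le2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|y-x\|^2.\tag{A.1}$$

If $x,y\in U$, then

$$2\alpha[h(y)-h(x)]\le2\alpha K\|y-x\|\le\alpha^2K^2+\|y-x\|^2.$$

Add the two inequalities, and use $\phi=\bar\varphi+h$ at $y,z\in\operatorname{dom}r$. Since $\phi(y)-\phi(z)\ge c_1D(y)^2$ and $\|y-z\|\ge D(y)$, we obtain

$$(1+2c_1\alpha)D(y)^2\le R\triangleq D(x)^2+2\alpha[h(x)-h(z)]+\alpha^2K^2\qquad\text{if }x,y\in U.$$

It follows that, almost surely,

$$(1+2c_1\alpha)\chi_{k+1}D(y)^2\le\chi_kR,\tag{A.2}$$

where $\chi_kR$ means $0$ when $\chi_k=0$. Indeed, only the event $\{\chi_k=1,\chi_{k+1}=0\}$ remains to be checked. In case (a) it is null. In case (b), both $x$ and $z$ lie in $U$ on this event, so $R\ge(D(x)-\alpha K)^2\ge0$.

The $k$th minibatch is independent of $(\chi_k,x,z)$, and $h$ has mean zero at fixed points. Since $\chi_kR\ge0$, we may integrate over this minibatch first, which gives

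$$\mathbb E[\chi_kR]\le u_k+G^2\alpha^2.\tag{A.3}$$

Finally, put $A=1+2c_1\alpha$ and $B=1+\theta c_1\alpha=1+ak^{-\beta}$. By (1.1), Young's inequality, $\epsilon^2\le\gamma^2\alpha^3$ and $\alpha\le\alpha_0$,

$$B\,D(x_{k+1})^2\le B\,(D(y)+\epsilon)^2\le A\,D(y)^2+\frac{AB}{A-B}\,\epsilon^2\le A\,D(y)^2+(C-G^2)\alpha^2.$$

Multiply by $\chi_{k+1}$ and take expectations. By (A.2) and (A.3), $Bu_{k+1}\le u_k+C\alpha^2$, which is (2.2). ∎

**Proof of Lemma A.2.** Let $\ell=\frac ba(2/T)^\beta$ and $e_j=(u_j-\ell)_+$. Subtracting $(1+aj^{-\beta})\ell$ from both sides of (2.2) turns the noise term into $bj^{-\beta}\big(j^{-\beta}-(2/T)^\beta\big)$, which is nonpositive when $2j\ge T$. Hence

$$e_{j+1}\le\frac{e_j+g_j}{1+aj^{-\beta}},\qquad g_j\triangleq b\,j^{-2\beta}\,\mathbf 1_{\{2j<T\}}.$$

By Bernoulli's inequality with exponent $j^{-\beta}\in(0,1]$,

$$\frac{w(j+1)}{w(j)}=\exp\Big(q\int_j^{j+1}t^{-\beta}dt\Big)\le(1+a)^{j^{-\beta}}\le1+aj^{-\beta}.$$

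Therefore $w(j+1)e_{j+1}\le w(j)e_j+w(j)g_j$. Sum over $j<k$, keeping the exact coefficient $w(2)/(1+a)$ of $e_1\le\delta_1$ in the first step:

$$w(k)e_k\le\frac{w(2)}{1+a}\,\delta_1+\sum_{j=1}^{k-1}w(j)g_j.$$

A nonzero summand has $j+1\le2j<T$. Since $w$ is nondecreasing and $t\le2j$ on $[j,j+1]$, that summand is at most $4^\beta b\int_j^{j+1}w(t)t^{-2\beta}dt$. These intervals lie in $[1,\min\{k,T\}]$. Divide by $w(k)$ and use $u_k\le\ell+e_k$. ∎

### A.4 Proof of Corollary 2.3

Apply (A.1) with $\phi$ in place of $\bar\varphi$, $\alpha=1$ and $y=\operatorname{prox}_\phi(x)$. Its left side is nonnegative, so $\|x-y\|\le D(x)$. The Cauchy–Schwarz inequality finishes the proof. ∎

## B Proofs for the Results in Section 3

### B.1 Proof of Proposition 3.1

The objective is quadratic with Hessian $\kappa I$ and minimizer $x^*=2\mathbb E[p_s]/\kappa$. The function $h_k$ is affine, with gradient $\zeta_k=\frac2m\sum_i(p_{S_k^i}-\mathbb Ep_s)$, and $\mathbb E\|\zeta_k\|^2=4\sigma^2/m$. This verifies the assumptions.

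The optimality condition of the proximal step reads $(1+\kappa\alpha_k)(x_{k+1}-x^*)=x_k-x^*+\alpha_k\zeta_k$. Thus

$$(1+\kappa\alpha_k)^2\Delta_{k+1}=\Delta_k+G^2\alpha_k^2.\tag{B.1}$$

Let $M=G^2\alpha_0/(1+\kappa\alpha_0)^2$. We show by induction that $\Delta_{k+1}\ge M\alpha_k$. The case $k=1$ is immediate from (B.1). For $k\ge2$, we have $\Delta_k\ge M\alpha_{k-1}\ge M\alpha_k$ and $G^2\ge M\kappa(2+\kappa\alpha_k)$. The right side of (B.1) is therefore at least $M\alpha_k(1+\kappa\alpha_k)^2$. ∎

### B.2 Proof of Proposition 3.2

Let $s=(\xi,N)$ have independent coordinates. The density of $\xi$ is proportional to $|t|^{-3}(\ln|t|)^{-2}$ on $|t|\ge2$, and $\mathbb P(N=n)=2^{-n}$ for $n\ge1$. Then $\mathbb E\xi=0$, $\mathbb E\xi^2<\infty$, and $\mathbb E[\xi^2\mathbf 1_{\{|\xi|\ge t\}}]=c_0/\ln t$ for $t\ge2$, with $c_0>0$. Set $r=0$ and

$$f(x;s)=\xi x+\psi_N(x),\qquad\psi_N(x)\triangleq2^N(|x|-N+1)_+.$$

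**Assumptions.** The components are convex. The mean $F(x)=\sum_{n\ge0}(|x|-n)_+$ is finite, vanishes at $0$, and is at least $x^2/2$. On $(-t,t)$, the function $f(\cdot;s)$ has the square-integrable Lipschitz constant $|\xi|+2^{t+1}$.

Zhu et al. also require subgradients at the minimizer to have bounded second moments and to average to any given element of $\partial F(0)=[-1,1]$. Both conditions hold because $\partial f(0;s)=\{\xi+2v\mathbf 1_{\{N=1\}}:|v|\le1\}$.

**Boundedness.** We have $x_{k+1}=\operatorname{prox}_{\alpha_k\psi_{N_k}}(x_k-\alpha_k\xi_k)$. This proximal map is nonexpansive and fixes $0$, so $|x_{k+1}|\le|x_k-\alpha_k\xi_k|$. Hence $x_k^2+\mathbb E[\xi^2]\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale, and it is almost surely bounded.

**Slow decay.** Since $\psi_N$ is $2^N$-Lipschitz, $|x_{j+1}-x_j+\alpha_j\xi_j|\le\alpha_j2^{N_j}$. As $\alpha_j\le\alpha_1=1$, for $k\ge2$ we get

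$$|x_k|\ge|\xi_1|-Z_k,\qquad Z_k\triangleq\sum_{j=2}^k|\xi_j|+\sum_{j=1}^k2^{N_j}.$$

Subadditivity of the square root gives $\mathbb E\sqrt{Z_k}\le Hk$, where $H\triangleq\mathbb E|\xi|^{1/2}+\mathbb E[2^{N/2}]\in(1,\infty)$. By Markov's inequality, $Z_k\le4H^2k^2$ with probability at least $\frac12$. On this event, $|\xi_1|\ge8H^2k^2$ implies $|x_k|\ge|\xi_1|/2$. Since $Z_k$ is independent of $\xi_1$,

$$\mathbb E[x_k^2]\ge\frac18\,\mathbb E\big[\xi^2\mathbf 1_{\{|\xi|\ge8H^2k^2\}}\big]=\frac{c_0}{8\ln(8H^2k^2)}.$$

This is at least $c/\ln k$ for a suitable $c>0$ and all $k\ge2$. ∎
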